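# Logarithmically Many Bits almost Match Full Feedback in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm often runs on a server while its rewards are observed by remote sensors with a narrow uplink. We ask how many bits the sensors must send for the server to do almost as well as if it saw every reward. Known protocols either transmit in every round or are built around one algorithm and its worst-case regret rate. We answer the question up to a constant factor for linear contextual bandits with Gaussian noise. With $M$ sensors, dimension $d$ and time horizon $T$, *any* algorithm can be run on $O((1+M/\eta)\,d\log T)$ bits in total, on arbitrary contexts, at the price of a factor $1+\eta$ in the noise variance. For i.i.d. contexts and $\eta\le1$, the price can instead be paid as a factor close to $1+\eta$ in regret on the same instance. Conversely, on some Bayesian instance, every protocol within a factor $1+\eta$ of the optimal regret needs $(1-o(1))(1+M/\eta)\frac{d-1}{2}\log_2T$ bits. The main technical point is that the artificial noise used to simulate a reward from other rewards can be supplied by a quantizer.

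## 1 Introduction

In many applications of multi-armed bandits, decisions are made in one place and their outcomes are observed in another. A server configures a wireless network and the devices measure throughput, or a controller directs a fleet of robots and the robots record the results. Instructions are cheap to send, while reports travel over a weak link and drain small batteries. The amount of feedback is then a resource to be traded against regret.

A line of work studies this trade-off for linear bandits [5, 13, 19, 11]. Its results are of two kinds. Rewards can be quantized one at a time, which is compatible with many algorithms but costs a number of bits linear in the time horizon $T$. Alternatively, the algorithm and the encoding can be designed together. This brings the total down to $O(d\log T)$ bits per sensor when the action set is the $d$-dimensional unit ball [19]. Such designs exploit a fixed action set and preserve only a worst-case regret rate. They give up whatever a better algorithm would gain from a prior or from the structure of the instance.

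This leaves a basic question: **how many bits of feedback are needed to match an arbitrary linear bandit algorithm?** To our knowledge, the answer was unknown even for one sensor and the standard LinUCB algorithm, once the action set may change arbitrarily over time. There, the rarely switching version of LinUCB [1] needs $O(d^2\log T)$ real numbers.

We answer the question using an idea of Raghavan, Slivkins, Vaughan and Wu [16]. To analyze the greedy algorithm, they show that a diverse batch of data can simulate a reward for any other algorithm. One takes a linear combination of the observed rewards and adds enough Gaussian noise to bring the variance up to one. In their work the simulation is only a proof device, and communication plays no role. We run the simulation, and we let the added noise be the rounding error of a quantizer.

### Our contributions

Our main result is a black-box protocol. It feeds a given algorithm simulated rewards, and the algorithm behaves essentially as it would with full feedback and noise variance $1+\eta$ in place of $1$. The $M$ sensors send $O((1+M/\eta)\,d\log T)$ bits in total. The contexts are arbitrary, and no diversity condition is needed. It follows that minimax regret over any star-shaped parameter set is preserved up to a factor close to $\sqrt{1+\eta}$. When contexts are i.i.d., a variant of the protocol competes with the given algorithm on the very same instance, and hence under any prior on a bounded parameter set.

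Next, we prove that the bound is tight in $M$, $\eta$, $d$ and $T$ simultaneously. The lower bound applies to all protocols, whether or not they simulate anything. When $\eta/M$ is large, the upper and lower bounds even agree on the leading constant, which is $\frac12\log_2T$ bits per unknown parameter.

Finally, we show that the protocol is useful beyond Gaussian noise. With one sensor, subgaussian noise and arbitrary contexts, LinUCB keeps its $O(d\sqrt T\log T)$ regret on $O(d\log T)$ bits.

### Map of the paper

Sections 2 and 3 cover related work and the model. Section 4 states the results, and Section 5 explains the ideas. The protocol is analyzed in Section 6, the lower bound is proved in Section 7, and subgaussian noise is treated in Section 8. Three standard facts are collected in the appendix.

## 2 Related Work

### Bandits with limited communication

The closest black-box result is due to Hanna, Yang and Fragouli [5]. Their quantizer preserves the regret bounds of a wide range of algorithms using a few bits per round, hence order $T$ bits overall. Mitra, Hassani and Pappas [13] obtain order-optimal regret in linear bandits with $O(d)$ bits per round.

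The closest result on the total number of bits is due to Salgia and Zhao [19]. For the unit ball, they obtain near-minimax regret with $O(d\log T)$ bits per agent, and they prove an $\Omega(d\log T)$ lower bound. Unlike us, they also limit the downlink. Lau, McMorrow, Jamieson and Scarlett [11] study a fixed action set with one bit per batch, using a more restricted encoder than ours.

In distributed linear bandits [21, 3], agents choose their own actions and may hold private contexts. That model is incomparable to ours, in which the server sees the contexts and only rewards are remote. Work on limited adaptivity [1, 18] counts policy updates rather than bits. For finitely many arms, queues of stored rewards give black-box reductions for delayed and cooperative bandits [9, 8], but every reward is still transmitted.

### Technical aspects

Our starting point is the reward simulation of [16, Section 6.2], which yields one reward per batch. The underlying comparison of Gaussian linear experiments is classical [6]. Keeping the independent remainder after adding noise is known in statistics as data fission [12], and a one-dimensional adaptive simulation of this kind appears in differential privacy [20].

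Quantizers with exactly Gaussian error are known [22, 2, 7]. We encode their output by predictive coding in the style of Rissanen [17], and we count messages with a determinant potential as in [1]. Our lower bound combines entropy-power arguments from the Gaussian CEO problem [15, 10] and from control over finite-rate channels [14].

## 3 Our Model and Preliminaries

There are $T\ge2$ rounds and a latent vector $\theta\in\mathbb R^d$. Unless stated otherwise, $\|\theta\|\le L$ for a known $L$. In round $t$, the learner sees a compact set $A_t$ of context vectors of norm at most $1$ and chooses $x_t\in A_t$. The reward is $r_t=\theta^\top x_t+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,1)$ variables. The sets $A_t$ are either fixed in advance or drawn independently of $\theta$ and the noise. Regret is

$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{x\in A_t}\theta^\top x-\theta^\top x_t\Big)\in[0,2LT].$$

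An *algorithm* $\mathtt{ALG}$ has full feedback: it maps its random seed, its history of sets, actions and rewards, and the current set to an action. We write $R_\gamma(T)$ for its expected regret on the given instance when the noise variance is changed to $\gamma$. Thus $R_1(T)$ is its actual expected regret.

### Communication

In a *protocol*, the learner does not see rewards. There are $M$ sensors, and $r_t$ is seen only by sensor $j_t$. The assignment $(j_t)$ is fixed in advance, and $j_t$ is announced in round $t$.

At the end of each round, the learner may poll any sensors any number of times. A poll returns one bit. This bit may depend on that sensor's rewards and randomness, and on anything the learner knows. The learner decides whom to poll and when to stop, so timing carries no free information. The cost is the total number $B$ of bits returned.

### Notation

Given parameters $\eta>0$ and $\varepsilon\in(0,1]$, let

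$$\gamma=1+\eta,\qquad \lambda=\frac{\varepsilon^2}{9L^2\ln T},\qquad G=d\log_2\Big(1+\frac{T}{d\lambda}\Big).$$

For fixed $d,L$ and $\varepsilon=1/\ln T$, we have $G=(1+o(1))\,d\log_2T$. Let $V_t=\sum_{\tau\le t}x_\tau x_\tau^\top$. The AM–GM inequality gives

$$\log_2\det(Z/\lambda)\le G\quad\text{whenever } 0\prec Z\preceq\lambda I+V_T.\tag{1}$$

For $Z\succ0$ and $w\ne0$, we will also use

$$\det(Z\pm zz^\top)=(1\pm z^\top Z^{-1}z)\det Z,\qquad z^\top Z^{-1}z\ge\frac{(z^\top w)^2}{w^\top Zw}.\tag{2}$$

## 4 Statement of the Results

We first state the guarantee for arbitrary contexts.

**Theorem 4.1.** *For every algorithm $\mathtt{ALG}$, there is a protocol with the following properties on every instance.*

*(a) Let $f$ be any $[0,1]$-valued function of the sequence of sets and actions. Then $\mathbb E[f]\le e^\varepsilon\,\mathbb E'[f]+T^{-2}$, where $\mathbb E'$ refers to a run of $\mathtt{ALG}$ with full feedback and noise variance $1+\eta$. In particular, expected regret is at most $e^\varepsilon R_{1+\eta}(T)+2L/T$.*

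*(b) The number of bits satisfies*

$$\mathbb E[B]\le\frac G2+\frac{3G}{\log_2\big(1+\frac{\eta}{2M}\big)}+1\le\Big(2+\frac{5M}{\eta}\Big)G+1.$$

Call a parameter set *star-shaped* if it is closed under multiplication by scalars in $[0,1]$. Examples are a ball, the sparse vectors in a ball, and the low-rank matrices in a ball.

**Corollary 4.2.** *Let $\Theta$ be a star-shaped subset of the ball of radius $L$. Suppose some algorithm has expected regret at most $R^*$ for all $\theta\in\Theta$ and all context sequences in some family. Then a protocol with the cost in Theorem 4.1(b) has expected regret at most $e^\varepsilon\sqrt{1+\eta}\,R^*+2L/T$ on all these instances.*

With i.i.d. contexts, which include a fixed action set, the comparison needs no change in the noise.

**Theorem 4.3.** *For every algorithm $\mathtt{ALG}$, there is a protocol such that, on every instance with i.i.d. sets $A_t$,*

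$$\mathbb E[\mathrm{Regret}(T)]\le e^\varepsilon(1+\eta)R_1(T)+2L/T,\qquad \mathbb E[B]\le9M(1+1/\eta)\,G+1.$$

Next comes the lower bound. Bayesian regret is expected regret averaged over a prior on $\theta$.

**Theorem 4.4.** *Fix $d\ge2$, $M\ge1$ and $\eta>0$. For each $T$, there is a Bayesian instance with i.i.d. contexts and two actions per round for which the following holds as $T\to\infty$. If a protocol has Bayesian regret at most $1+\eta$ times that of the best algorithm with full feedback, then*

$$\mathbb E[B]\ge(1-o(1))\Big(1+\frac M\eta\Big)\frac{d-1}{2}\log_2T.$$

**Remark 4.5.** On this instance, the protocol of Theorem 4.1 meets the regret requirement with a cost that is asymptotically within a factor $9d/(d-1)$ of the lower bound, for every $M$ and $\eta$. The factor tends to $d/(d-1)$ as $\eta/M\to\infty$. See Section 7.4.

Finally, we relax the assumption on the noise.

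**Theorem 4.6.** *Let $M=L=1$. Suppose each $\xi_t$ is drawn independently from a distribution determined by $t$ and $x_t$, with $\mathbb E\,e^{a\xi_t}\le e^{a^2/2}$ for all real $a$. For arbitrary contexts, there is a protocol with expected regret $O(d\sqrt T\log T)$ and $\mathbb E[B]=O(d\log T)$.*

**Remark 4.7.** The $(1+\eta)$-guarantees require Gaussian noise of known variance. Also, Theorem 4.4 identifies the cost of matching full feedback in general. Particular instances may need fewer bits.

## 5 Overview: Key Techniques

Suppose a sensor holds $n$ rewards of one action with mean $\theta\in\mathbb R$, and let $s$ be their sum. As in [16], it can form

$$y=s/\sqrt{2n}+\zeta,\qquad \zeta\sim\mathcal N(0,\tfrac12).$$

This is a unit-variance reward for the "context" $\sqrt{n/2}$, so it is worth $n/2$ ordinary rewards. Three observations turn this into a protocol.

First, nothing is wasted. The remainder $s-\sqrt{n/2}\,y$ is independent of $y$ and is distributed as a sum of $n/2$ rewards. The sensor can keep it for later. In the same way, the learner can split $y$ into $n/2$ independent rewards, one at a time.

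Second, $y$ is cheap to send. Rounding $s/\sqrt{2n}$ to a suitable random grid produces an error that is exactly $\mathcal N(0,\frac12)$. So $y$ can be a grid point, and the learner can predict it from earlier messages to within a few grid steps.

Third, in $d$ dimensions, the learner should ask for only one number at a time. When it runs short of information in some direction, it calls the sensor that holds the most in that direction. Each such message multiplies a determinant by at least $1+\eta/(2M)$, which bounds the number of messages. Sending whole vectors would cost another factor of $d$.

The lower bound has two terms. The learner must locate $\theta$ to accuracy about $T^{-1/2}$, which takes $\frac12\log_2T$ bits per coordinate. To be within a factor $1+\eta$ of optimal, it must also follow each sensor's accumulated *noise* as time passes. This contributes the term proportional to $M/\eta$.

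## 6 Analysis: The Protocol

Sections 6.1 and 6.2 develop the two tools, and Section 6.3 defines the protocol. We then prove that the simulation is correct, count the bits, and derive the regret bounds. The vector $\theta$ is fixed throughout.

### 6.1 Reward Simulation with a Pool

A *pool* is a pair $(S,s)$, where $S$ is a positive semidefinite $d\times d$ matrix and $s\in\mathbb R^d$. It is *valid given* a $\sigma$-field $\mathcal F$ if $S$ is $\mathcal F$-measurable and the conditional law of $s$ is $\mathcal N(S\theta,S)$.

**Lemma 6.1.** *Let $(S,s)$ be valid given $\mathcal F$.*

*(a) (Deposit.) Suppose $z$ is $\mathcal F$-measurable and $y\sim\mathcal N(z^\top\theta,1)$ given $\mathcal F$ and $s$. Then $(S+zz^\top,\,s+yz)$ is valid given $\mathcal F$.*

*(b) (Withdrawal.) Suppose $v$ is $\mathcal F$-measurable and $q=v^\top Sv\le1$. Let $z=Sv$ and $y=v^\top s+\zeta$, where $\zeta\sim\mathcal N(0,1-q)$ given $\mathcal F$ and $s$. Then $y\sim\mathcal N(z^\top\theta,1)$ given $\mathcal F$, and $(S-zz^\top,\,s-yz)$ is valid given $\mathcal F$ and $y$.*

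*(c) If $S\succeq zz^\top$, then $v=S^+z$ satisfies $Sv=z$ and $v^\top Sv\le1$, where $S^+$ is the pseudoinverse.*

*Proof.* Condition on $\mathcal F$. Part (a) concerns a sum of independent Gaussians.

In part (b), the pair $(s,y)$ is jointly Gaussian, with $\mathbb E\,y=z^\top\theta$, $\operatorname{Var}y=1$ and $\operatorname{Cov}(s,y)=Sv=z$. Hence $s-yz$ is uncorrelated with $y$, and therefore independent of it. Its mean is $(S-zz^\top)\theta$ and its covariance is $S-zz^\top$.

In part (c), $z$ is orthogonal to the kernel of $S$, so $Sv=z$. Moreover, $q=v^\top Sv\ge(v^\top z)^2=q^2$, so $q\le1$. ∎

The distribution of $y$ in part (b) is the simulation of [16]. The statement about the remainder lets us repeat it adaptively.

### 6.2 Quantization in Place of Noise

Let $\rho$ be the norm of a standard Gaussian vector in $\mathbb R^3$, and let $\upsilon$ be independent and uniform on $[0,1)$. The *random grid* is $\Delta(\mathbb Z+\upsilon)$, where $\Delta=\sqrt2\rho$.

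**Lemma 6.2.** *Fix $a,m\in\mathbb R$ and $\sigma\ge1$, and let $y$ be the point of the random grid nearest to $a$. Then $y-a\sim\mathcal N(0,\frac12)$. Further, there is a prefix-free code for grid points, depending only on $m$, $\sigma$ and the grid, under which the expected length of the codeword for $y$ is at most*

$$2+\tfrac12\log_2\sigma^2+\frac{\mathbb E(y-m)^2}{2\sigma^2\ln2}.$$

*Proof.* Given $\rho$, the error $y-a$ is uniform on $[-\rho/\sqrt2,\rho/\sqrt2]$. A coordinate of a uniform point on the sphere of radius $\rho$ in $\mathbb R^3$ is uniform on $[-\rho,\rho]$. So $\sqrt2(y-a)$ is distributed as a coordinate of a standard Gaussian vector.

Let $P(y)$ be the $\mathcal N(m,\sigma^2)$-mass of the cell $[y-\Delta/2,y+\Delta/2]$. These masses sum to one, so by Kraft's inequality there is a prefix-free code with lengths $\lceil-\log_2P(y)\rceil$. Jensen's inequality over the cell gives

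$$-\ln P(y)\le-\ln\Delta+\tfrac12\ln(2\pi\sigma^2)+\frac{(y-m)^2+\Delta^2/12}{2\sigma^2}.$$

We have $\mathbb E\,\Delta^2=6$ and $\mathbb E[-\ln\Delta]\le\ln\mathbb E[1/\Delta]=-\frac12\ln\pi$. So the constant term in the expected length is at most $1+\frac12+\frac1{4\ln2}<2$. ∎

### 6.3 Definition of the Protocol

Sensor $j$ keeps a pool $(U_j,u_j)$, initially $(0,0)$. The learner keeps a pool $(S,s)$, with $S=\lambda I$ and $s\sim\mathcal N(0,\lambda I)$ initially. The learner knows all the matrices, but not the vectors $u_j$.

Each round has a weight $c_t$. In the *noisy mode*, used for Theorem 4.1, $c_t=1/\gamma$. In the *skipping mode*, used for Theorem 4.3, the $c_t$ are independent Bernoulli variables with mean $1/\gamma$. Round $t$ has three steps.

1. The learner shows $A_t$ to $\mathtt{ALG}$ and plays its choice $x_t$. Sensor $j_t$ deposits $(x_t,r_t)$ in its pool.

2. While $S\not\succeq c_tx_tx_t^\top$, one *message* is sent, as follows.
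   - By fixed rules, the learner picks a vector $w$ with $w^\top Sw<c_t(w^\top x_t)^2$, and a sensor $j$ maximizing $w^\top U_jw$. It sets $v=w/\sqrt{2w^\top U_jw}$ and $z=U_jv$.
   - The learner draws a fresh random grid. Sensor $j$ sends the grid point $y$ nearest to $v^\top u_j$.
   - The sensor's pool becomes $(U_j-zz^\top,\,u_j-yz)$, and the learner deposits $(z,y)$ in its own pool.

3. If $c_t>0$, the learner withdraws a value $y$ for the vector $z=\sqrt{c_t}\,x_t$ from its own pool, using Lemma 6.1(b,c) with fresh Gaussian noise. It gives $\mathtt{ALG}$ the reward $y/\sqrt{c_t}$. If $c_t=0$, the round is left out of the history of $\mathtt{ALG}$.

Let $(z_k,y_k)$, $k=1,\dots,N$, be the messages. Define

$$Z_k=\lambda I+\sum_{l\le k}z_lz_l^\top,\qquad m_k=z_k^\top Z_{k-1}^{-1}\sum_{l<k}y_lz_l,\qquad \sigma_k^2=1+z_k^\top Z_{k-1}^{-1}z_k.$$

Message $k$ is encoded as in Lemma 6.2, with parameters $m_k$ and $\sigma_k$. The learner polls until the codeword is complete.

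We first check that step 2 is well defined and terminates. Let

$$N_{\max}=G\big/\log_2\big(1+\tfrac{\eta}{2M}\big).$$

**Lemma 6.3.** *In the noisy mode, $N\le N_{\max}$ always. In the skipping mode, $N$ is bounded and $\mathbb E[N]\le4M(1+1/\eta)\,G\ln2$.*

*Proof.* Let $U=\sum_jU_j$ and $D_t=\lambda I+\sum_{\tau\le t}(1-c_\tau)x_\tau x_\tau^\top$. Consider step 2 of round $t$, and let $Z$ be the current matrix $Z_k$. Then

$$S=Z-\sum_{\tau<t}c_\tau x_\tau x_\tau^\top,\qquad U=\lambda I+V_t-Z.$$

So $S-c_tx_tx_t^\top=D_t-U$, and the chosen $w$ satisfies $w^\top Uw>w^\top D_tw>0$. In particular, $v$ is well defined, and

$$(z^\top w)^2=\tfrac12w^\top U_jw\ge\frac{w^\top Uw}{2M}.\tag{3}$$

Since $v^\top U_jv=\frac12$, Cauchy–Schwarz gives $zz^\top\preceq\frac12U_j$. So each $U_j$ stays positive semidefinite, and $Z\preceq\lambda I+V_T$ at all times.

*Noisy mode.* The choice of $w$ gives $w^\top Zw<w^\top V_tw/\gamma$. Therefore

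$$w^\top Uw>w^\top D_tw\ge(\eta/\gamma)\,w^\top V_tw>\eta\,w^\top Zw.$$

By (2) and (3), the message multiplies $\det Z$ by at least $1+\eta/(2M)$. The claim follows from (1).

*Skipping mode.* Let $D$ be the current matrix $D_t$, and consider the potential

$$\Psi=\ln\det(D+U)-\ln\det D=\ln\det\big(I+U^{1/2}D^{-1}U^{1/2}\big).$$

It is nonnegative and starts at zero. Let $\ell_t=x_t^\top D_{t-1}^{-1}x_t$. Adding $x_tx_t^\top$ to $U$ raises $\Psi$ by at most $\ln(1+\ell_t)$, and replacing $D_{t-1}$ by $D_t$ does not raise it. By (2) and (3), each message lowers $\Psi$ by at least

$$z^\top(D_t+U)^{-1}z\ge\frac{(z^\top w)^2}{2\,w^\top Uw}\ge\frac1{4M}.$$

Hence $N\le4M\sum_t\ln(1+\ell_t)$, which is bounded because $\ell_t\le1/\lambda$. Finally,

$$\sum_t(1-c_t)\ln(1+\ell_t)=\ln\det(D_T/\lambda)\le G\ln2,$$

and $1-c_t$ is independent of $\ell_t$ with mean $\eta/(1+\eta)$. Taking expectations completes the proof. ∎

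### 6.4 Correctness of the Simulation

We apply Lemma 6.1 twice, first to the sensors and then to the learner. By the *learner's seed* we mean the seed of $\mathtt{ALG}$, the weights $c_t$, the initial $s$, and the standard Gaussians used in step 3. The grids are not included. Given this seed and the sets $A_t$, the values $y_k$ determine all actions, matrices and simulated rewards.

**Lemma 6.4.** *Given the sets, the learner's seed and $y_1,\dots,y_{k-1}$, the value $y_k$, if sent, has law $\mathcal N(z_k^\top\theta,1)$.*

*Proof.* Let $\mathcal F$ be generated by the sets, the seed and the values received so far. We show by induction that, given $\mathcal F$, the sensors' pools are valid and independent of one another.

Step 1 preserves this by Lemma 6.1(a). In step 2, we have $v^\top U_jv=\frac12$. By Lemma 6.2, the rounding error is $\mathcal N(0,\frac12)$ given $\mathcal F$ and all the pools. So the message is a withdrawal as in Lemma 6.1(b), and it involves only pool $j$. This gives the law of $y_k$ and preserves the induction hypothesis. ∎

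The learner's initial pool is not quite valid, because its mean is $0$ rather than $\lambda\theta$. Define the *ideal run* to be the same protocol started from $s\sim\mathcal N(\lambda\theta,\lambda I)$. Lemma 6.4 holds for it as well. Lemma A.1, applied to the conditional expectation of $f$ given the initial $s$, shows that every $[0,1]$-valued function $f$ of the run satisfies

$$\mathbb E[f]\le e^\varepsilon\,\mathbb E_{\mathrm{ideal}}[f]+T^{-2},\qquad \mathbb E[f]\le2\sqrt{\mathbb E_{\mathrm{ideal}}[f]}.\tag{4}$$

**Lemma 6.5.** *Consider a round of the ideal run with $c_t>0$. Given the sets, the weights, the seed of $\mathtt{ALG}$ and the earlier simulated rewards, the simulated reward has law $\mathcal N(\theta^\top x_t,1/c_t)$.*

*Proof.* Let $\mathcal F'$ be generated by the variables listed. They determine $x_1,\dots,x_t$. Hence they determine all the matrices and all the vectors $z_k$ so far, because the choices in step 2 depend only on matrices, actions and weights.

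We show by induction that the learner's pool is valid given $\mathcal F'$. This holds initially. The conditioning in Lemma 6.4 determines both the variables generating $\mathcal F'$ and the current $s$. So each message is a deposit as in Lemma 6.1(a). Step 3 is a withdrawal as in Lemma 6.1(b). It yields the stated law, and it preserves validity when its outcome is added to $\mathcal F'$. ∎

### 6.5 Counting the Bits

Write $\nu_k=y_k-z_k^\top\theta$.

**Lemma 6.6.** *For any $\theta$ and any reward noise,*

$$\mathbb E[B]\le\frac G2+2\,\mathbb E[N]+\frac{\lambda\|\theta\|^2+\mathbb E\sum_{k\le N}\nu_k^2}{2\ln2}.$$

*With standard Gaussian noise and $\|\theta\|\le L$, this is at most $G/2+3\,\mathbb E[N]+1$.*

*Proof.* Apply Lemma 6.2 to each message conditionally on the past, and sum. By (1) and (2),

$$\sum_k\log_2\sigma_k^2=\log_2\det(Z_N/\lambda)\le G.$$

By Lemma A.2, $\sum_k(y_k-m_k)^2/\sigma_k^2\le\lambda\|\theta\|^2+\sum_k\nu_k^2$. This proves the first claim. For the second, Lemma 6.4 gives $\mathbb E\sum_{k\le N}\nu_k^2=\mathbb E[N]$, and $\lambda L^2\le1$. ∎

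### 6.6 Regret Bounds

*Proof of Theorem 4.1.* Use the noisy mode. By Lemma 6.5, the ideal run is a run of $\mathtt{ALG}$ with noise variance $\gamma$. So part (a) follows from (4), and its regret bound follows by taking $f=\mathrm{Regret}(T)/(2LT)$. Part (b) follows from Lemmas 6.3 and 6.6, together with $1/\ln(1+x)\le1/x+1/2$. ∎

*Proof of Corollary 4.2.* Let $\mathtt{ALG}$ divide each reward by $\sqrt\gamma$ and pass it to the given algorithm. Under noise variance $\gamma$, the given algorithm faces the latent vector $\theta/\sqrt\gamma\in\Theta$ with unit noise. Regret with respect to $\theta$ is $\sqrt\gamma$ times regret with respect to $\theta/\sqrt\gamma$. So $R_\gamma(T)\le\sqrt\gamma\,R^*$, and Theorem 4.1 applies. ∎

*Proof of Theorem 4.3.* Use the skipping mode, and consider the ideal run. Given the weights, the rounds with $c_t=1$ have i.i.d. sets. By Lemma 6.5, they form an ordinary run of $\mathtt{ALG}$ of length at most $T$. So their expected regret is at most $R_1(T)$.

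The regret of round $t$ is independent of $c_t$. Hence the expected regret of all rounds is $\gamma$ times that of the rounds with $c_t=1$. Now apply (4). The bound on $\mathbb E[B]$ follows from Lemmas 6.3 and 6.6, since $\frac12+12\ln2<9$. ∎

## 7 Lower Bound: Proof of Theorem 4.4

In this section, $d$, $M$ and $\eta$ are fixed, $T\to\infty$, and entropies are in nats.

### 7.1 The Instance

Let $d'=d-1$, $p=\lceil2\ln T\rceil$ and $n_0=2ep$. Index the coordinates by $0,\dots,d'$. The prior sets $\theta_0=1$ and $\theta_i=\sqrt2\,\phi_i$ for $i\ge1$, where $\phi\sim\mathcal N(0,I_{d'}/n_0)$.

In round $t$, an index $i_t\in\{1,\dots,d'\}$ and a threshold $\beta_t\in[-1,1]$ are drawn uniformly and independently. The two actions are $\pm(\mathbf e_{i_t}-\beta_t\mathbf e_0)/\sqrt2$, where the $\mathbf e_i$ are the standard basis vectors. The sensors take turns in cyclic order.

By symmetry of the noise, we may generate the reward as $\pm(\phi_{i_t}+\xi_t-\beta_t/\sqrt2)$, with the sign of the chosen action. So the sensor in effect observes $\phi_{i_t}+\xi_t$, whichever action is played.

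Regret on this instance is essentially squared estimation error. Condition on the sequence of indices, fix a round, and write $i=i_t$. Let $m$ be the posterior mean of $\theta_i$ given what the learner knows before the round. The threshold is independent of this information and of $\theta$. So the best rule plays the sign of $m-\beta_t$, and it loses $\sqrt2\,|\theta_i-\beta_t|$ exactly when $\beta_t$ lies between $m$ and $\theta_i$.

Averaged over $\beta_t$, this loss is at most $\frac{\sqrt2}{4}(\theta_i-m)^2$, with equality if $X:=\max(|\theta_i|,|m|)\le1$. By Jensen's inequality and $(2p-1)!!\le p^p$,

$$\mathbb E\big[(\theta_i-m)^2\,\mathbf 1\{X>1\}\big]\le4\,\mathbb E X^{2p}\le8\,\mathbb E\,\theta_i^{2p}\le8e^{-p}\le8/T^2.$$

Writing $\hat\phi_i=m/\sqrt2$, the best rule therefore has expected regret

$$\tfrac1{\sqrt2}\,\mathbb E(\phi_i-\hat\phi_i)^2-O(T^{-2})\tag{5}$$

in this round, where the subtracted term is nonnegative.

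With full feedback, the posterior variance of $\phi_{i_t}$ is $1/(n_0+C_t)$, where $C_t\sim\mathrm{Bin}(t-1,1/d')$. Its expectation is at least $1/(n_0+t/d')$ by Jensen's inequality, and at most $\mathbb E[1/(1+C_t)]\le d'/t$. So the optimal Bayesian regret with full feedback is

$$(1+o(1))\,\tfrac{d'}{\sqrt2}\ln T.\tag{6}$$

### 7.2 Accurate Estimates Reveal the Noise

Fix a protocol as in the theorem. We may assume $\mathbb E[B]<\infty$.

Let $\ell=\lceil\ln^2T\rceil$, $\delta=(\ln T)^{-1/4}$ and $\ell'=(1-\delta)\ell$. Divide time into $J=\lfloor T/(d'M\ell)\rfloor$ blocks of $d'M\ell$ rounds, ignoring any leftover rounds. By Chernoff bounds, with probability $1-o(1)$, every sensor sees every index between $\ell'$ and $(1+\delta)\ell$ times in every block. We condition on this event from now on. It depends only on the indices. Since regret and $B$ are nonnegative, the conditioning raises their expectations by a factor of at most $1+o(1)$.

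Let $\omega$ consist of all contexts and all random seeds of the learner and the sensors. Let $\Pi_b$ be the string of bits sent in the first $b$ blocks. Given $\omega$, the possible values of $\Pi_J$ form a prefix-free set, so

$$\mathbb E[B]\ln2\ge H(\Pi_J\mid\omega)=I(\phi;\Pi_J\mid\omega)+H(\Pi_J\mid\phi,\omega).\tag{7}$$

Let $W_{j,b}\in\mathbb R^{d'}$ be the accumulated noise of sensor $j$. Its $i$-th coordinate is the sum of $\xi_t$ over the rounds of the first $b$ blocks with $j_t=j$ and $i_t=i$. Using the entropy power $\mathsf N$ defined in Lemma A.3, set

$$\mathsf N_{j,b}=\mathsf N(W_{j,b}\mid\phi,\omega,\Pi_b),\qquad \mathrm{mse}_b=\tfrac1{d'}\,\mathbb E\big\|\phi-\mathbb E[\phi\mid\omega,\Pi_b]\big\|^2,$$

with $\mathsf N_{j,0}=0$. Also set $n_b=n_0+(1+\delta)bM\ell$ and $\eta_b=n_b\,\mathrm{mse}_b-1$, and let $g(x)=x/(1+x)$.

Each bit is a function of $\omega$, the earlier bits, and the observations of one sensor. So, given $\omega$, the event that $\Pi_b$ takes a particular value is a product set in the sensors' observations. These observations are independent given $(\phi,\omega)$. Consequently, *the sensors' noise sequences remain independent given $(\phi,\omega,\Pi_b)$.*

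**Lemma 7.1.** *For each block $b$, we have $\eta_b\ge0$ and $\sum_j\mathsf N_{j,b}\le n_b\,g(\eta_b)$.*

*Proof.* Let $\hat\phi=\mathbb E[\phi\mid\omega,\Pi_b]$ and $Y=\sum_jW_{j,b}-n_0\phi$. Condition on $\omega$, and suppose index $i$ occurs $n$ times in the first $b$ blocks. Let $\bar\phi_i$ be the posterior mean of $\phi_i$ given all observations in these blocks.

Then $Y_i=(n_0+n)(\bar\phi_i-\phi_i)$. So $Y_i$ has law $\mathcal N(0,n_0+n)$ and is independent of those observations, which determine $\hat\phi_i-\bar\phi_i$. It follows that $\mathbb E[(\hat\phi_i-\phi_i)Y_i]=1$ and $\mathbb E\,Y_i^2\le n_b$.

Now remove the conditioning on $\omega$, and let $\hat Y=\mathbb E[Y\mid\phi,\omega,\Pi_b]$. By conditional independence of the sensors and Lemma A.3(a),

$$\mathbb E\|\hat Y\|^2=\mathbb E\|Y\|^2-\sum_j\mathbb E\big\|W_{j,b}-\mathbb E[W_{j,b}\mid\phi,\omega,\Pi_b]\big\|^2\le d'\Big(n_b-\sum_j\mathsf N_{j,b}\Big).$$

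The vector $\hat\phi-\phi$ is a function of $(\phi,\omega,\Pi_b)$, so $\mathbb E[(\hat\phi-\phi)^\top\hat Y]=d'$. Cauchy–Schwarz gives $1\le\mathrm{mse}_b\,(n_b-\sum_j\mathsf N_{j,b})$, which implies both claims. ∎

Next we translate the assumption on regret. Let $\alpha_b=M\ell'/n_b$, $\Lambda=\sum_b\alpha_b$ and $\bar\eta=\sum_b\alpha_b\eta_b/\Lambda$. Then $\alpha_b\le1/b$ and $\Lambda=(1+o(1))\ln T$.

During block $b$, the learner's information is a function of $(\omega,\Pi_b)$, and each index occurs at least $M\ell'$ times. By (5), the Bayesian regret is at least

$$\tfrac{d'}{\sqrt2}\sum_bM\ell'\,\mathrm{mse}_b-o(1)=\tfrac{d'}{\sqrt2}\,\Lambda\,(1+\bar\eta)-o(1).$$

Comparing with (6), we obtain

$$\bar\eta\le\eta+o(1).\tag{8}$$

### 7.3 Bounding the Two Terms in (7)

The sequence $\mathrm{mse}_b$ is nonincreasing. So $\mathrm{mse}_J\le\Lambda(1+\bar\eta)/(JM\ell')=O(\ln T/T)$. By Lemma A.3(a),

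$$\tfrac2{d'}\,I(\phi;\Pi_J\mid\omega)\ge\ln\frac1{n_0\,\mathrm{mse}_J}\ge(1-o(1))\ln T.\tag{9}$$

We turn to the second term. Given $(\phi,\omega,\Pi_{b-1})$, the increment $W_{j,b}-W_{j,b-1}$ is Gaussian with covariance at least $\ell'I$, and is independent of $W_{j,b-1}$. By Lemma A.3(b),

$$\mathsf N(W_{j,b}\mid\phi,\omega,\Pi_{b-1})\ge\mathsf N_{j,b-1}+\ell'.$$

The sensors are conditionally independent given either $\Pi_{b-1}$ or $\Pi_b$, so their differential entropies add. These entropies are finite because $H(\Pi_J\mid\omega)$ is. Therefore

$$H(\Pi_b\mid\phi,\omega,\Pi_{b-1})\ge I(W_{1,b},\dots,W_{M,b};\Pi_b\mid\phi,\omega,\Pi_{b-1})\ge\frac{d'}2\sum_j\ln\frac{\mathsf N_{j,b-1}+\ell'}{\mathsf N_{j,b}}.$$

Summing over $b$ and regrouping gives

$$\tfrac2{d'}\,H(\Pi_J\mid\phi,\omega)\ge\sum_b\sum_j\ln\Big(1+\frac{\ell'}{\mathsf N_{j,b}}\Big)-\sum_j\ln\Big(1+\frac{\mathsf N_{j,J}}{\ell'}\Big).\tag{10}$$

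For large $T$, the last sum is at most $M\ln(1+T)$, since $\mathsf N_{j,J}\le T$.

For the double sum, use $\ln(1+1/x)\ge1/(1+x)$, then Cauchy–Schwarz, then Lemma 7.1:

$$\sum_j\ln\Big(1+\frac{\ell'}{\mathsf N_{j,b}}\Big)\ge\frac{M^2\ell'}{M\ell'+\sum_j\mathsf N_{j,b}}\ge\frac{M\alpha_b}{\alpha_b+g(\eta_b)}.$$

By Cauchy–Schwarz again, concavity of $g$, and (8),

$$\sum_b\frac{\alpha_b}{\alpha_b+g(\eta_b)}\ge\frac{\Lambda^2}{\sum_b\alpha_b^2+\sum_b\alpha_bg(\eta_b)}\ge\frac{\Lambda^2}{2+\Lambda g(\bar\eta)}\ge\Big(1+\frac1\eta-o(1)\Big)\ln T.$$

So the right side of (10) is at least $(M/\eta-o(1))\ln T$. Together with (7) and (9), this proves Theorem 4.4. ∎

### 7.4 Tightness on This Instance

We justify Remark 4.5. Let $\mathtt{ALG}$ be the Bayesian greedy rule for noise variance $\gamma$. Its posterior variance is $1/(n_0+C_t/\gamma)$, whose expectation is at most $\gamma d'/t$. By (5), its Bayesian regret is at most $\gamma+o(1)$ times (6).

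Apply Theorem 4.1 with $L=\sqrt d$ and $\varepsilon=1/\ln T$. The event $\|\theta\|>L$ requires $|\theta_i|>1$ for some $i\ge1$. So it contributes at most $2T\sqrt d\sum_{i\ge1}\mathbb E\,\theta_i^{2p}=o(1)$ to regret. The bit bound also survives averaging over the prior, by Lemma 6.6 and $\mathbb E\|\theta\|^2\le L^2$.

Running the protocol with a parameter slightly below $\eta$ therefore meets the regret requirement for large $T$. The first bound in Theorem 4.1(b) is at most $(1.6+4.2M/\eta)G+1$, and it tends to $G/2+1$ as $\eta/M\to\infty$. Both claims follow.

## 8 LinUCB with Subgaussian Noise

We prove Theorem 4.6. The protocol is unchanged. The simulation is no longer exact, but each message distorts probabilities by a factor of at most $\sqrt2$.

**Lemma 8.1.** *Run the noisy mode with noise as in Theorem 4.6. Let $f\ge0$ be a function of the sets, the learner's seed and $(y_1,\dots,y_N)$. Then $\mathbb E[f]\le2^{N_{\max}/2}\,\mathbb E_{\mathrm{Gauss}}[f]$, where the right side refers to standard Gaussian noise.*

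*Proof.* Fix the sets and the seed. Fix a vector $y\in\mathbb R^n$ that describes a complete run with $n$ messages. It determines all actions, as well as the round, the sensor and the vectors $v_k,z_k$ of each message.

Expanding the sensor's pool, the rounding error of message $k$ equals

$$\nu_k+\sum_l(v_k^\top z_l)\,\nu_l-\sum_t(v_k^\top x_t)\,\xi_t.$$

The sums range over the earlier messages of that sensor and the rounds it has observed so far. So the vector of rounding errors is $Q\nu-A\xi$, where the matrices $Q$ and $A$ are determined by $y$, and $Q$ is lower triangular with unit diagonal.

Suppose this fixed schedule were executed with standard Gaussian $\xi$. The rounding errors would have law $\mathcal N(0,I/2)$ independently of $\xi$, and Lemma 6.1 would give $\nu\sim\mathcal N(0,I)$. Comparing covariances yields the matrix identity

$$QQ^\top=AA^\top+I/2.$$

Return to the actual run. Given the past, the law of $\xi_t$ depends only on earlier coordinates of $y$, and each rounding error has density $\pi^{-1/2}e^{-x^2}$. By the chain rule and Tonelli's theorem, the density of $y$ is

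$$\pi^{-n/2}\,\mathbb E_\xi\exp\big(-\|Q\nu-A\xi\|^2\big),$$

where $\xi$ has independent coordinates with the laws determined by $y$.

For any vectors $a$ and $x$, we have $-\|x\|^2\le-a^\top x+\|a\|^2/4$. By subgaussianity and the matrix identity, the density is therefore at most

$$\pi^{-n/2}\exp\Big(-a^\top Q\nu+\tfrac14\|a\|^2+\tfrac12\|A^\top a\|^2\Big)=\pi^{-n/2}\exp\Big(-a^\top Q\nu+\tfrac12\|Q^\top a\|^2\Big).$$

Choose $a$ with $Q^\top a=\nu$. The bound becomes $2^{n/2}(2\pi)^{-n/2}e^{-\|\nu\|^2/2}$. By Lemma 6.4, this is $2^{n/2}$ times the density of $y$ under Gaussian noise. Finally, $n\le N_{\max}$ by Lemma 6.3, whose proof does not use the law of the noise. ∎

*Proof of Theorem 4.6.* Take $\eta=\varepsilon=1$, so that $N_{\max}=O(d\log T)$. We use the following guarantee from [1, Theorem 3]. Suppose that $\theta$ and the context vectors have norm at most $1$, and that the noise is Gaussian with variance $2$. Then LinUCB with confidence parameter $\delta$ has regret

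$$O\Big(\sqrt{dT\log T}\cdot\sqrt{d\log T+\log(1/\delta)}\Big)$$

with probability at least $1-\delta$.

Let $\mathtt{ALG}$ be this algorithm with $\delta=2^{-N_{\max}}T^{-2}$, for which the bound is $O(d\sqrt T\log T)$. By Lemma 6.5, the second inequality in (4), and Lemma 8.1, the protocol exceeds this bound with probability at most $2^{N_{\max}/2}\cdot2\sqrt\delta=2/T$. That event adds at most $4$ to the expected regret.

It remains to count the bits. Under Gaussian noise, the running product of the factors $e^{\nu_k^2/4}/\sqrt2$ is a martingale with mean one. So $\mathbb E_{\mathrm{Gauss}}\exp(\frac14\sum_k\nu_k^2)\le2^{N_{\max}/2}$. Lemma 8.1 and Jensen's inequality then give $\mathbb E\sum_k\nu_k^2\le4N_{\max}\ln2$. By Lemma 6.6,

$$\mathbb E[B]\le G/2+4N_{\max}+1=O(d\log T).\qquad∎$$

## Appendix A: Auxiliary Lemmas

**Lemma A.1.** *Let $P=\mathcal N(0,\lambda I)$ and $P'=\mathcal N(\lambda\theta,\lambda I)$, with $\|\theta\|\le L$ and $\lambda$ as in Section 3. Every $[0,1]$-valued $f$ satisfies $\mathbb E_Pf\le e^\varepsilon\,\mathbb E_{P'}f+T^{-2}$ and $\mathbb E_Pf\le2\sqrt{\mathbb E_{P'}f}$.*

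*Proof.* Let $\mu=\sqrt\lambda\,\|\theta\|\le\varepsilon/(3\sqrt{\ln T})$. Under $P$, the variable $\ln(dP/dP')$ has law $\mathcal N(\mu^2/2,\mu^2)$. Since $\mu^2/2+2\mu\sqrt{\ln T}\le\varepsilon$, it exceeds $\varepsilon$ with probability at most $T^{-2}$. This gives the first bound. The second follows from Cauchy–Schwarz and $\mathbb E_{P'}(dP/dP')^2=e^{\mu^2}\le4$. ∎

**Lemma A.2.** *With $m_k$ and $\sigma_k$ as in Section 6.3, let $F_k(\vartheta)=\lambda\|\vartheta\|^2+\sum_{l\le k}(y_l-z_l^\top\vartheta)^2$. Then $\sum_{k\le N}(y_k-m_k)^2/\sigma_k^2=\min F_N$.*

*Proof.* Let $\hat\vartheta$ minimize $F_{k-1}$, so that $m_k=z_k^\top\hat\vartheta$. Then

$$F_k(\hat\vartheta+a)=\min F_{k-1}+a^\top Z_{k-1}a+(y_k-m_k-z_k^\top a)^2.$$

The minimum is attained at $a=(y_k-m_k)Z_{k-1}^{-1}z_k/\sigma_k^2$ and equals $\min F_{k-1}+(y_k-m_k)^2/\sigma_k^2$. Sum over $k$. ∎

**Lemma A.3.** *For a random vector $X\in\mathbb R^n$ and side information $Y$, let $\mathsf N(X\mid Y)=e^{2h(X\mid Y)/n}/(2\pi e)$, where $h$ is differential entropy.*

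*(a) $\mathsf N(X\mid Y)\le\frac1n\,\mathbb E\|X-\mathbb E[X\mid Y]\|^2$.*

*(b) Suppose that, given $Y$, the vector $X'$ is independent of $X$ and Gaussian with covariance at least $aI$. Then $\mathsf N(X+X'\mid Y)\ge\mathsf N(X\mid Y)+a$.*

*Proof.* For (a), we have $h(X\mid Y)\le h(X-\mathbb E[X\mid Y])$, and a spherical Gaussian maximizes entropy for a given second moment.

For (b), the entropy power inequality [4] states that $\mathsf N(X+X')\ge\mathsf N(X)+\mathsf N(X')$ for independent vectors. Apply it for each value of $Y$ and take logarithms. Then average over $Y$, using the convexity of $x\mapsto\ln(e^x+a)$. ∎
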